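# Limits of Generalized Weight Decay for Super-Resolution with Implicit Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit neural representations (INRs) estimate a continuous domain image by fitting a neural network to measurements. For shallow ReLU INRs with Fourier features, Najaf and Ongie proved exact recovery at width one for general features, and for almost all positive images of any width for four particular features. Each result uses a specially chosen weight decay. We ask what is gained by choosing the weight decay and the measurements freely. We assume integer feature frequencies that are not all parallel, finitely many measurements with integrable kernels, and a training width at least the number of measurements. If the features include a constant, we show that every admissible weight decay fails on an open set of positive width-two images. Without the constant feature, standard weight decay fails on an open set of positive width-three images. If the frequencies are also linearly independent, then the $L^1$ weighting is, up to scale, the only translation-invariant one that can recover almost every such image. The obstruction is a wave equation satisfied by a ReLU unit as a function of its weights.

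## 1 Introduction

An imaging system records finitely many numbers about a function of continuous spatial coordinates. A sampling theorem names a class of functions, a set of measurements, and a reconstruction rule that returns every member of the class exactly. For an implicit neural representation (INR), the natural class consists of the images realized by a narrow network. The natural rule is to fit a wide network with weight decay.

Najaf and Ongie [1] proved two such theorems for single hidden-layer ReLU networks with a Fourier features layer [3]. They replace the Euclidean norm of each inner weight vector by a *weighting function* $\eta$. Their first theorem allows general integer frequencies and a constant feature, but only images of width one. Their second allows almost all positive combinations of $s$ units, but only two frequencies and no constant feature. There $\eta$ is the $L^1$ norm of the unit. They attribute their weighting functions to the method of proof, and conjecture similar guarantees for standard weight decay.

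Could a better weighting function, or more measurements, give a width-$s$ theorem for general features? We show that the answer is no already for $s=2$. Throughout, the feature frequencies are integer vectors that are not all parallel. The measurements are $m<\infty$ integrals against $L^1$ kernels, and failure refers to all training widths $W\ge m$.

Our first theorem says that, with a constant feature, **every admissible weighting function fails on an open set of positive width-two images, whatever the measurements**. The weighting function may be nonsmooth, nonconvex, and tailored to the measurements.

Our second theorem concerns features without a constant. It shows that an even weighting function that recovers almost every positive width-three image must have a prescribed average over phases. Standard weight decay does not have this average, so the second theorem of [1] does not extend to it. For linearly independent frequencies, the only translation-invariant weightings left are multiples of the $L^1$ weighting. Conversely, that weighting recovers almost every positive image of any given width when the frequencies lie on a centered ellipsoid.

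Finally, we examine the two sampling cutoffs in [1]. The cutoff $3K_0$ at width one can be lowered to $K_0$, which is optimal for a full box of feature frequencies. The $\ell^1$ cutoff $2s$ cannot be lowered when $s\ge3$ is odd.

The open sets on which recovery fails depend on $\eta$ and the measurements, and may be small. Our results therefore exclude sampling theorems that are uniform over images, as those in [1] are. They do not exclude guarantees under a separation condition, or with a number of samples that depends on the image.

### 1.1 Related Work

We use the framework of [1] and its preliminary version [2], which builds on convex formulations of shallow networks [4, 5]. The conjecture in [2] for well-separated units is not addressed here. Identifying a trigonometric polynomial from its zero set by irreducibility follows [1, 6].

For point sources, positivity often removes the need for separation [7, 9], and weighted total variation penalties have been used for this purpose [8]. When coefficients of arbitrary sign or phase are allowed, separation is necessary for general atomic norms [10]. Our obstruction concerns positive coefficients and applies to all weightings at once. The broader problem of choosing the best convex regularizer for a model is studied in [13].

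The closest earlier technique is to let sources collide and examine the limiting dual certificate [11, 12]. In particular, Poon and Peyré [12] observed numerically that, for two Gaussians, the validity of this certificate depends on how the difference of means compares with the difference of standard deviations. We also use colliding atoms and a trade between position and scale, but we treat the regularizer as the unknown.

Ultrahyperbolic equations appear as range conditions for integral transforms in the work of John [14], and we use Ásgeirsson's mean value theorem for them [15]. Our Theorem 3 adapts the certificate from [1, Theorem 2]. The monotonicity inequality in Proposition 1(a) is familiar from the learning of generalized linear models [16].

## 2 Problem formulation

Images are real functions on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. A *measurement operator* is a map
$$\mathcal Af=\int_{\mathbb T^d}f(x)\psi(x)\,dx\in\mathbb R^m,\qquad \psi\in L^1(\mathbb T^d;\mathbb R^m).$$
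The main example is $\mathcal F_\Omega f=(\hat f[k])_{k\in\Omega}$ for a finite symmetric set $\Omega\subset\mathbb Z^d$, which gives $m=|\Omega|$ real measurements. Non-uniform Fourier samples, pixel averages and strip integrals are also covered.

### 2.1 INR Architecture

Fix nonzero frequencies $k_1,\dots,k_p\in\mathbb Z^d$ with $k_i\ne\pm k_j$ for $i\neq j$. We always assume that they are not all parallel, and number them so that $k_1,k_2$ are linearly independent. Put $t_j(x)=2\pi k_j^\top x$.

The Fourier features are $\sqrt2\cos t_j$ and $\sqrt2\sin t_j$, with or without the constant feature $1$. Their span $\mathcal V$ consists of the real trigonometric polynomials with frequencies in $\Lambda=\{\pm k_j\}\cup\{0\}$ or $\Lambda=\{\pm k_j\}$, respectively. We identify an inner weight vector $w$ with its polynomial $\tau\in\mathcal V$, so that $\|w\|_2=\|\tau\|_{L^2}$. A width-$W$ INR is
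$$f_\theta=\sum_{i=1}^W a_i[\tau_i]_+,\qquad a_i\in\mathbb R,\quad\tau_i\in\mathcal V.$$
A *positive width-$s$ image* is a function $\sum_{i=1}^s[\tau_i]_+$. The terms "open", "dense" and "almost every" refer to the tuple $(\tau_1,\dots,\tau_s)\in\mathcal V^s$. The *restricted features* of [1] have $d=p=2$, $k_1=(1,0)$, $k_2=(0,1)$, and no constant.

### 2.2 Generalized Weight Decay Regularization

As in [1], a weighting function $\eta:\mathcal V\to[0,\infty)$ is *admissible* if it is continuous, positively 1-homogeneous, and positive whenever $[\tau]_+\ne0$. Standard weight decay is $\eta(\tau)=\|\tau\|_{L^2}$. The *$L^1$ weighting* is $\eta_1(\tau)=\int[\tau]_+\,dx$. The training problem is
$$\min_\theta\ \frac12\sum_{i=1}^W\big(a_i^2+\eta(\tau_i)^2\big)\quad\text{s.t.}\quad\mathcal Af_\theta=y.\tag{$P_W$}$$
If $\theta$ is a global minimizer, then $f_\theta$ is a *function space minimizer*. Rescaling each unit shows that these functions are unchanged when the objective is replaced by the *cost* $\sum_i|a_i|\eta(\tau_i)$; see [1, Lemma 1].

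We call $f$ **optimal** if, for at least one $W\ge m$, it is a function space minimizer of $(P_W)$ with $y=\mathcal Af$. We call $f$ **recovered** if, for at least one $W\geq m$, it is the only one. An image that is not recovered therefore fails at every training width $W\ge m$.

## 3 Theory

We first turn the optimality of an image into an identity for $\eta$. We then state the limits that these identities impose. Proofs are deferred to the appendices.

### 3.1 The Minimal Cost Is a Seminorm

**Lemma 1.** *There is a seminorm $N$ on $\mathbb R^m$ such that, for every INR $f$ and every $W\ge m$, the infimum of the cost over width-$W$ networks with data $\mathcal Af$ equals $N(\mathcal Af)$.*

Write $\|g\|_*=N(\mathcal Ag)$. Call a tuple $(\tau_1,\dots,\tau_s)$ **tight** if
$$\Big\|\sum_i[\tau_i]_+\Big\|_*=\sum_i\eta(\tau_i).$$
This is a closed condition. Since $\|[\tau]_+\|_*\le\eta(\tau)$, the Hahn–Banach theorem shows that it is equivalent to the existence of a dual certificate: a linear functional $\ell\le N$ with $\ell(\mathcal A[\tau_i]_+)=\eta(\tau_i)$ for all $i$. Hence tightness survives separate positive rescalings of the $\tau_i$, and it implies $\|[\tau_i]_+\|_*=\eta(\tau_i)$.

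### 3.2 Optimal Images Have Tight Units

An optimal image might owe its low cost to a different network that realizes the same function. We control this possibility using the creases of the image.

Let $Z(\tau)$ be the zero set of $\tau$. Call $\tau\in\mathcal V$ **generic** if $\nabla\tau\ne0$ on $Z(\tau)$, and every $\sigma\in\mathcal V$ that vanishes on a nonempty relatively open subset of $Z(\tau)$ is a scalar multiple of $\tau$.

**Lemma 2.**

*(a) Suppose that $\nabla\tau\ne0$ on $Z(\tau)$, that $\hat\tau[k]\ne0$ for all $k\in\Lambda$, and that $\tau$ is irreducible as a Laurent polynomial. Then $\tau$ is generic. These conditions hold on an open subset of $\mathcal V$ of full measure.*

*(b) Let $\tau$ be generic and change sign. Suppose that $c^+[\tau]_++c^-[-\tau]_++\sum_n c_n[\sigma_n]_+=0$, where the sum is finite and no $\sigma_n\in\mathcal V$ is a multiple of $\tau$. Then $c^++c^-=0$.*

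**Lemma 3.** *Let $\tau_1,\dots,\tau_s$ be generic, sign-changing and pairwise non-proportional, and let $f=\sum_i[\tau_i]_+$ be optimal. Then the tuple is tight in each of the following cases:*

*(a) $\eta$ is even, that is, $\eta(-\tau)=\eta(\tau)$ for all $\tau$;*

*(b) $\|f\|_*<\eta(-\tau_i)$ for all $i$.*

### 3.3 Limits of Exact Recovery

Our main result treats the architecture of [1, Theorem 1].

**Theorem 1** (Width two, constant feature, any weighting). *Suppose that the features include the constant. For every admissible $\eta$ and every measurement operator $\mathcal A$, there is a nonempty open set of positive width-two images that are not recovered. More precisely, at least one of the following holds.*

*(A) A nonempty open set of positive width-two images are not optimal.*

*(B) There is a nonempty open set $\mathcal O\subset\mathcal V$ of sign-changing polynomials with the following property. If $s\geq1$, $\tau_1,\dots,\tau_s\in\mathcal O$, $y=\mathcal A\sum_i[\tau_i]_+$ and $W\ge m$, then $(P_W)$ has function space minimizers whose supports have arbitrarily small measure.*

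See Appendix B.1 for the proof. A weighting that makes a dense set of pairs optimal becomes a linear function of the data on $\mathcal O$. It then cannot distinguish even a single unit from a cluster of narrow spikes. In particular, (A) holds whenever almost every width-one image is recovered, as it is in [1, Theorem 1]. Adding the constant to the four restricted features is enough to rule out a width-two theorem.

We next remove the constant feature.

**Theorem 2** (Width three, no constant feature, rigidity). *Suppose that the features omit the constant and that $\eta$ is admissible and even. Suppose that, for some measurement operator, a dense set of positive width-three images are optimal. Then there is $c>0$ such that*
$$\mathbb E\,\eta\Big(\sum_{j=1}^pA_j\cos(t_j+\phi_j)\Big)=c\,\mathbb E\,\Big|\sum_{j=1}^pA_je^{\mathrm i\phi_j}\Big|\qquad\text{for all }A_1,\dots,A_p\ge0,\tag{1}$$
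*where the phases $\phi_j$ are independent and uniform. In particular, under standard weight decay every measurement operator leaves a nonempty open set of positive width-three images that are not optimal.*

See Appendix B.2 for the proof. The $L^1$ weighting satisfies (1) with $c=1/\pi$. It succeeds for many feature sets besides the restricted one.

**Theorem 3** (Width $s$, frequencies on an ellipsoid). *Suppose that the features omit the constant, and that $k_j^\top Ek_j=1$ for all $j$ and some symmetric positive definite matrix $E$. Let $\Omega$ contain all sums of at most $2s$ elements of $\Lambda$, with repetition allowed. Let $\tau_1,\dots,\tau_s$ be generic and pairwise non-proportional, and put $f=\sum_i[\tau_i]_+$. Then, for $\eta=\eta_1$, $\mathcal A=\mathcal F_\Omega$ and every $W\ge s$, the image $f$ is the unique function space minimizer of $(P_W)$ with $y=\mathcal Af$.*

Linearly independent frequencies always lie on such an ellipsoid. For them, translations of the image realize every shift of the phases. A translation-invariant $\eta$ is then even and equal to its phase average, so Theorems 2 and 3 give a characterization.

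**Corollary 1.** *Suppose that the frequencies are linearly independent and the constant is omitted. For an admissible translation-invariant $\eta$, the following are equivalent.*

1. *Some measurement operator recovers almost every positive width-three image.*
2. *For each $s$, some finite set of Fourier samples recovers almost every positive width-$s$ image.*
3. *$\eta$ is a positive multiple of $\eta_1$.*

Thus the weighting in [1, Theorem 2] is the only translation-invariant choice, up to scale, for which that theorem holds.

### 3.4 Sharp Sampling Cutoffs

For feature frequencies with $\|k_j\|_\infty\le K_0$, the first theorem of [1] samples $\|k\|_\infty\le3K_0$. The second samples $\|k\|_1\le2s$.

**Proposition 1.**

*(a) Include the constant feature, let $\Omega\supseteq\Lambda$, and take $\mathcal A=\mathcal F_\Omega$ and $\eta(\tau)=\|\mathcal F_\Omega[\tau]_+\|_2$. Then every width-one image is the unique function space minimizer for its data, for all $W\ge1$. Fewer than $|\Lambda|$ real linear measurements cannot distinguish all width-one images.*

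*(b) For the restricted features and every odd $s\ge3$, two different positive width-$s$ images covered by [1, Theorem 2] have the same Fourier coefficients on $\|k\|_1\le2s-1$.*

## 4 An Explicit Example

Take the restricted features, standard weight decay and any finite set of Fourier samples. Consider the images
$$f_h=\sum_{n=0}^2\big[\cos2\pi x_1+h\cos2\pi(x_2+\tfrac n3)\big]_+,\qquad g_h=\sum_{n=0}^2\big[\cos2\pi x_1+h\cos2\pi(x_1+\tfrac n3)\big]_+.$$
In both, the three perturbations sum to zero and their squares sum to $3h^2/2$ at every point. By the second derivative formula (8) below, the data of $f_h$ and $g_h$ differ by $o(h^2)$ as $h\to0$. The displayed networks have costs
$$\tfrac3{\sqrt2}\big(1+\tfrac12h^2\big)+o(h^2)\qquad\text{and}\qquad\tfrac3{\sqrt2}\big(1+\tfrac14h^2\big)+o(h^2),$$
respectively. By Lemma 1, correcting the data of $g_h$ costs only $o(h^2)$. So the units of $f_h$ are not tight for small $h>0$.

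For $0<h<1$ these units have no critical zeros, and they are irreducible by [1, Lemma 8], since their two amplitudes are nonzero and unequal. They are therefore generic. Lemma 3(a) shows that $f_h$ is not optimal for any sufficiently small $h>0$.

## 5 Conclusions

For shallow INRs with a constant feature and two non-parallel frequencies, uniform exact recovery by generalized weight decay stops at width one once the training width reaches the number of measurements. Without the constant, all widths are attainable for almost every positive image when the frequencies lie on a centered ellipsoid. For linearly independent frequencies, a translation-invariant weighting that achieves this must be a multiple of the $L^1$ weighting.

We have not estimated the size of the sets on which recovery fails, and our theorems are compatible with the success on random images reported in [1]. It remains to classify the feature sets without a constant that admit a sampling theorem at every width. Our arguments also leave open what happens under a positivity constraint on the outer weights, or under a regularizer that couples different units.

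## Appendix A. Proofs of Lemmas in Section 3

### A.1 Proof of Lemma 1

On the span of the vectors $\mathcal A[\tau]_+$, let $N(y)$ be the infimum of the cost over all finite networks with data $y$. This is a finite seminorm. Extend it to $\mathbb R^m$ by composing with the orthogonal projection onto that span.

If a network has more than $m$ nonzero units, their data are linearly dependent. Move the outer weights along a dependence, in a direction in which the cost does not increase. Each of these units has $\eta>0$, so some $|a_i|$ decreases. Stop when the first outer weight reaches zero. Repeating this reduces the width to $m$ without changing the data or raising the cost. ∎

### A.2 Proof of Lemma 2

(a) Suppose that $\sigma$ vanishes on a relatively open piece of $Z(\tau)$. Near a point of this piece, the complex zero set of $\tau$ is a holomorphic graph over $d-1$ coordinates, and it is real over real points. The restriction of $\sigma$ to the graph vanishes at real points, hence identically. By irreducibility and the Nullstellensatz, $\sigma=\beta\tau$ for a Laurent polynomial $\beta$. Newton polytopes add under multiplication. That of $\tau$ is $\operatorname{conv}\Lambda$, which contains that of $\sigma$. So $\beta$ is constant.

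The map $(\tau,x)\mapsto\tau(x)$ is a submersion. By the parametric Sard theorem, the gradient condition holds for almost every $\tau$, and it is open by compactness. The coefficient condition is also open and of full measure.

For irreducibility we use Bertini's theorem [17, Théorème 6.3]: if a morphism from a smooth irreducible complex variety to projective space has image of dimension at least two, then the pullback of a general hyperplane is reduced and irreducible. This applies to $\zeta\mapsto[\zeta^k]_{k\in\Lambda}$ on $(\mathbb C^*)^d$, because the coordinate ratios $\zeta^{2k_1}$ and $\zeta^{2k_2}$ are algebraically independent. The exceptional coefficient vectors lie in a proper algebraic subset of $\mathbb C^\Lambda$. This subset meets the real form $\mathcal V$ in a closed null set.

(b) Each $Z(\sigma_n)\cap Z(\tau)$ is closed and nowhere dense in $Z(\tau)$. Choose a point of $Z(\tau)$ outside all of them. Near this point every $[\sigma_n]_+$ is smooth. Since $[\pm\tau]_+=(|\tau|\pm\tau)/2$, the function $(c^++c^-)|\tau|$ is smooth there as well. As $\nabla\tau\neq0$, we get $c^++c^-=0$. ∎

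### A.3 Proof of Lemma 3

By Lemma 1, some network realizes $f$ at cost $\|f\|_*$. For each $i$, merge its units whose polynomials are proportional to $\tau_i$ into $c_i^+[\tau_i]_++c_i^-[-\tau_i]_+$. This does not raise the cost. Lemma 2(b) gives $c_i^++c_i^-=1$.

In case (a) the cost is at least $\sum_i\eta(\tau_i)$, which proves tightness.

In case (b) we have $|c_i^-|\eta(-\tau_i)\le\|f\|_*<\eta(-\tau_i)$, so $c_i^+>0$. Choose a linear $\ell\le N$ with $\ell(\mathcal Af)=\|f\|_*$. Every unit $a[\sigma]_+$ of the network satisfies $a\,\ell(\mathcal A[\sigma]_+)\le|a|\eta(\sigma)$. Both sides sum to $\|f\|_*$, so equality holds for each unit. Hence $\ell(\mathcal A[\tau_i]_+)=\eta(\tau_i)$ for all $i$. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 1

We begin with a maximum principle on the circle $\mathbb R/2\pi\mathbb Z$, equipped with normalized measure. For $\alpha\ge1$ and $0<r<\pi$, put
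$$U_r(t)=[\cos t-\cos r]_+^\alpha,\qquad I(r)=\|U_r\|_1,\qquad u_r=U_r/I(r).$$

**Lemma 4.** *Let $Q$ be a rotation-invariant seminorm on the continuous functions on the circle, with $Q\le C\|\cdot\|_1$. Let $0<r_0\le\pi$, and suppose that*
$$Q\big(u_r(\cdot+h)+u_r(\cdot-h)\big)=2Q(u_r)\qquad\text{for all }h\text{ and all }0<r<r_0.\tag2$$
*Then $Q(u_r)$ is constant on $(0,r_0)$. If $r_0=\pi$, this constant is $Q(1)$.*

*Proof.* We show that two shifted bumps agree to second order with a mixture of a wider bump and a narrower one. Let $F(v)=[\sin(v/2)]_+^\alpha$. For $|t|<2\pi-r$ we have $U_r(t)=2^\alpha F(r-t)F(r+t)$. Fix $r$, let $|t|\le\pi$, and put $\xi=r-t$ and $\zeta=r+t$. For small $h$,
$$U_{r+h}(t)+U_{r-h}(t)-U_r(t+h)-U_r(t-h)=2^\alpha\big(F(\xi+h)-F(\xi-h)\big)\big(F(\zeta+h)-F(\zeta-h)\big).$$
The function $F$ is Lipschitz. By dominated convergence, the right side divided by $h^2$ tends in $L^1$ to
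$$2^{\alpha+2}F'(\xi)F'(\zeta)=\alpha^2U_r+2\alpha\cot r\,\partial_rU_r.$$
The map $r\mapsto U_r$ is $C^1$ into $L^1$. So $2h\,\partial_rU_r=U_{r+h}-U_{r-h}+o(h)$ and $2U_r=U_{r+h}+U_{r-h}+o(1)$. Substituting and dividing by $2I(r)$ gives
$$\tfrac12\big(u_r(\cdot+h)+u_r(\cdot-h)\big)=\nu_+u_{r+h}+\nu_-u_{r-h}+o(h^2)\quad\text{in }L^1,\tag3$$
where, for small $h$,
$$\nu_\pm=\Big(1\mp\alpha h\cot r-\frac{\alpha^2h^2}2\Big)\frac{I(r\pm h)}{2I(r)}>0.$$
Integrating (3) gives $\nu_++\nu_-=1+o(h^2)$. Also $\nu_+-\nu_-=\beta h+o(h)$, where $\beta=I'/I-\alpha\cot r$.

The function $\kappa(r)=Q(u_r)$ is continuous and bounded. By (2) and (3),
$$\kappa(r)\le\nu_+\kappa(r+h)+\nu_-\kappa(r-h)+o(h^2).\tag4$$
Let $S$ be an antiderivative of $e^r\sin^{2\alpha}r/I(r)^2$. Then $S$ is $C^2$ and $S''+2\beta S'=S'>0$, so
$$\nu_+S(r+h)+\nu_-S(r-h)=S(r)+\tfrac12S'(r)h^2+o(h^2).\tag5$$
Since $I(r)=O(r^{2\alpha+1})$, we have $S(r)\to-\infty$ as $r\to0$. For $\varepsilon>0$ and $r_1<r_0$, the function $\kappa+\varepsilon S$ therefore attains a maximum on $(0,r_1]$. By (4) and (5) the maximum is not at an interior point, so it is at $r_1$. Letting $\varepsilon\to0$ shows that $\kappa$ is nondecreasing on $(0,r_0)$.

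Put $\kappa_0=\lim_{r\to0}\kappa(r)$. Rotation invariance gives $Q(g*u_r)\le\kappa(r)\|g\|_1$ for every continuous $g$. Letting $r\to0$ gives $Q(g)\le\kappa_0\|g\|_1$. Hence $\kappa\le\kappa_0$, and so $\kappa\equiv\kappa_0$ on $(0,r_0)$.

Finally, let $r_0=\pi$ and $g=\min(1,Mu_r)$ with $M>0$. Then
$$M\kappa_0=Q(Mu_r)\le Q(g)+\kappa_0(M-\|g\|_1),$$
so $Q(g)=\kappa_0\|g\|_1$. Letting $M\to\infty$ and then $r\to\pi$ gives $Q(1)=\kappa_0$. ∎

*Proof of Theorem 1.* Assume that (A) fails, so that optimal pairs are dense. We prove (B).

For $0\le j\le p$, define
$$P_j=\sum_{i\le j}(1-\cos t_i)\in\mathcal V,\qquad H_j=Z(P_j).$$
The sets $\mathbb T^d=H_0\supseteq\dots\supseteq H_p$ are closed subgroups. Let $\mu_j$ be the Haar probability measure of $H_j$. Every INR is $H_p$-invariant, so averaging $\psi$ over $H_p$ does not change $(P_W)$. We may thus assume that $\psi$ is $H_p$-invariant. Put $B=\int N(\psi(x))\,dx$. Then
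$$\|g\|_*\le\int|g|\,N(\psi)\,dx\le B\|g\|_\infty.\tag6$$

**Step 1: pairs of small units are tight.** Let $\mathcal U$ be the set of sign-changing $\tau\in\mathcal V$ such that
$$2B\max\tau<\min_{v\in\mathbb T^d}\eta\big(-\tau(\cdot-v)\big).$$
This set is open and invariant under translations and positive scalings. If $\tau_0\le0$ is not identically zero, admissibility makes the right side positive at $\tau_0$. So $\mathcal U$ contains every $\tau$ close enough to $\tau_0$ with $\max\tau>0$.

Take $\tau_1,\tau_2\in\mathcal U$, rescaled to have maximum $1$. By (6),
$$\|[\tau_1]_++[\tau_2]_+\|_*\le2B<\eta(-\tau_i),\qquad i=1,2.$$
The strict inequality between the outer terms persists for nearby pairs. By Lemma 2(a) and density, $(\tau_1,\tau_2)$ is a limit of pairs to which Lemma 3(b) applies. Hence every pair in $\mathcal U$ is tight.

**Step 2: averaging over translations.** For a finite signed measure $\mu$ on $\mathbb T^d$, put
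$$\psi_\mu(v)=\int\psi(x+v)\,d\mu(x),\qquad\bar N(\mu)=\int N(\psi_\mu(v))\,dv.$$
We identify a function $g$ with the measure $g\,dx$, so that $\bar N(g)=\int\|g(\cdot-v)\|_*\,dv$. The seminorm $\bar N$ is translation-invariant, and $\bar N(\mu)\le B\|\mu\|_{TV}$. Also $\bar N(\mu_p)=B$.

If a sequence $\mu^{(n)}$ converges weak-$*$ to $\mu$, then $\psi_{\mu^{(n)}}\to\psi_\mu$ in $L^1$. For continuous $\psi$ this follows from dominated convergence. The general case follows by approximating $\psi$ in $L^1$, since the total variations are bounded.

Let $\mathcal K$ be the cone of weak-$*$ limits of sequences $[\tau_n]_+$ with $\tau_n\in\mathcal U$. Step 1 and this continuity give
$$\bar N(\mu+\mu')=\bar N(\mu)+\bar N(\mu')\qquad\text{for }\mu,\mu'\in\mathcal K.\tag7$$

**Step 3: one frequency at a time.** For $1\le j\le p$ and continuous $g$ on the circle, define
$$Q_j(g)=\frac1{2\pi}\int_0^{2\pi}\bar N\big(g(t_j-\phi)\,\mu_{j-1}\big)\,d\phi.$$
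This is a rotation-invariant seminorm with $Q_j\le B\|\cdot\|_1$ and $Q_j(1)=\bar N(\mu_{j-1})$.

For any $\alpha\geq1$, we claim that $Q_j(u_r)\to\bar N(\mu_j)$ as $r\to0$. The group $t_j(H_{j-1})$ is either the whole circle or finite.

- If it is the circle, the measures $u_r(t_j-\phi)\mu_{j-1}$ are translates of the one with $\phi=0$. That one is an $H_j$-invariant probability measure concentrating on $H_j$, so it tends to $\mu_j$.
- If it is finite and $r$ is small, each of these measures is a nonnegative multiple of a translate of $\mu_j$. Their mass has mean $1$ over $\phi$, so $Q_j(u_r)=\bar N(\mu_j)$.

Now let $j\ge2$. Put $X=\operatorname{span}_{\mathbb R}(k_1,\dots,k_{j-1})$, $n=\dim X$ and $\alpha=1+n/2$. For $0<r<\pi$ and any $\phi$, consider
$$\tau_M=q-MP_{j-1},\qquad q=\cos(t_j-\phi)-\cos r.$$
As $M\to\infty$, the support of $[\tau_M]_+$ lies in a shrinking neighborhood of $H_{j-1}$. There we can write $x=x'+\xi$ uniquely, with $x'\in H_{j-1}$ and $\xi\in X$ small, and $dx$ is a constant multiple of $d\mu_{j-1}(x')\,d\xi$. Moreover,
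$$P_{j-1}(x'+\xi)=2\pi^2\sum_{i<j}(k_i^\top\xi)^2+O(|\xi|^4),$$
and this quadratic form is positive definite on $X$. Rescaling $\xi$ by $M^{-1/2}$ and using dominated convergence gives
$$M^{n/2}[\tau_M]_+\,dx\ \longrightarrow\ C_j\,[q]_+^\alpha\,\mu_{j-1}\quad\text{weak-}*,\qquad C_j>0.$$
If the limit is nonzero, then $\max\tau_M>0$ for large $M$. Since $\tau_M/M\to-P_{j-1}\le0$, Step 1 then gives $\tau_M\in\mathcal U$ for large $M$. Thus $u_r(t_j-\phi)\mu_{j-1}$ is zero or belongs to $\mathcal K$. By (7), $Q_j$ satisfies (2) with $r_0=\pi$. Lemma 4 gives $\bar N(\mu_{j-1})=\bar N(\mu_j)$. Consequently $\bar N(\mu_1)=\bar N(\mu_p)=B$.

For $j=1$, take $\alpha=1$. The polynomials $\cos(t_1-\phi)-\cos r$ lie in $\mathcal U$ for all $\phi$ and all $r$ below some $r_0>0$. Lemma 4 applies again and gives
$$\bar N(u_r\circ t_1)=Q_1(u_r)=\bar N(\mu_1)=B\qquad(0<r<r_0).$$

**Step 4: the cost is linear on a stripe.** Fix such an $r$. Apply the first inequality in (6) to the translates of $u_r\circ t_1$. Both sides have mean $B$ over translations, so equality holds for some translate $g_0$. Let $\Sigma=\{g_0>0\}$, and choose a linear $\ell\le N$ with $\ell(\mathcal Ag_0)=\|g_0\|_*$. Then $\ell(\psi)=N(\psi)$ almost everywhere on $\Sigma$. By (6), every continuous $g\ge0$ vanishing outside $\Sigma$ satisfies $\|g\|_*=\ell(\mathcal Ag)$.

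Define
$$\mathcal O=\{\tau\in\mathcal U:\ \tau<0\text{ on }\mathbb T^d\setminus\Sigma\}.$$
This set is open and contains a translate of $\cos t_1-\cos(r/2)$. For $\tau\in\mathcal O$, Step 1 gives $\eta(\tau)=\|[\tau]_+\|_*=\ell(\mathcal A[\tau]_+)$. So every network with positive outer weights and polynomials in $\mathcal O$ has the least possible cost for its data.

**Step 5: replacing the image by spikes.** Let $f=\sum_i[\tau_i]_+$ with $\tau_i\in\mathcal O$. The set $G=\{f>0\}$ is open, $H_p$-invariant and contained in $\Sigma$. Fix a small $\varepsilon_0>0$, and consider the spikes
$$b_{v,\varepsilon}=[\varepsilon-P_p(\cdot-v)]_+\quad\text{with}\quad0<\varepsilon\le\varepsilon_0,\quad\{P_p(\cdot-v)\le\varepsilon\}\subset G.$$
Their polynomials lie in $\mathcal O$. Let $\mathcal C$ be the set of finite nonnegative combinations of their data. We claim that $\mathcal Af\in\mathcal C$.

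Otherwise, proper separation [18, Theorems 11.3 and 11.7] gives a linear $\ell'$ such that $\ell'\ge0$ on $\mathcal C$, $\ell'(\mathcal Af)\le0$, and $\ell'$ does not vanish on all of $\mathcal C\cup\{\mathcal Af\}$. Each $v\in G$ is an allowed center for all small $\varepsilon$. The normalized spikes $b_{0,\varepsilon}/\|b_{0,\varepsilon}\|_1$ tend weak-$*$ to $\mu_p$. By Step 2, along some sequence $\varepsilon\to0$ we have $\mathcal Ab_{v,\varepsilon}/\|b_{0,\varepsilon}\|_1\to\psi(v)$ for almost every $v$. Hence $\ell'(\psi)\ge0$ almost everywhere on $G$. Since $\int f\,\ell'(\psi)\,dx\le0$, it follows that $\ell'(\psi)=0$ almost everywhere on $G$. Then $\ell'$ vanishes on $\mathcal C\cup\{\mathcal Af\}$, a contradiction.

By Carathéodory's theorem for cones, $\mathcal Af$ is the data of a positive combination of at most $m$ spikes. By Step 4, this combination is a function space minimizer for every $W\ge m$. Its support has measure at most $m\,|\{P_p\le\varepsilon_0\}|$, which tends to zero with $\varepsilon_0$. This proves (B). These minimizers differ from $f$ for small $\varepsilon_0$, so no pair in $\mathcal O\times\mathcal O$ gives a recovered image. ∎

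### B.2 Proof of Theorem 2

Every nonzero $\tau\in\mathcal V$ has mean zero and therefore changes sign. By Lemmas 2(a) and 3(a) and the closedness of tightness, all triples are tight.

Write $\tau_z=\operatorname{Re}\sum_jz_je^{\mathrm it_j}$ for $z\in\mathbb C^p$. Regard $\eta$ as a function of $z$, and put $Y(z)=\mathcal A[\tau_z]_+$. Let $\Delta_j$ be the Laplacian in $z_j$, let $e_j$ be the $j$th coordinate vector, and define
$$M_j^hG(z)=\frac13\sum_{n=0}^2G\big(z+he^{2\pi\mathrm in/3}e_j\big).$$
Wherever $G$ is $C^2$, we have $M_j^hG=G+\frac14h^2\Delta_jG+o(h^2)$. Tightness says that $M_j^h\eta=N(M_j^hY)$. Hence, for fixed $j$,
$$|M_j^h\eta-M_1^h\eta|\le C|R_h|,\qquad R_h=M_j^hY-M_1^hY.$$

We claim that $\int_{\mathcal B}|R_h|\,dz=o(h^2)$ for every ball $\mathcal B\subset\mathbb C^p$ and every integrable $\psi$. Where $|\tau_z(x)|>h$, the ReLU is affine over the range of the perturbations, and these average to zero. Thus
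$$|R_h(z)|\le2h\int_{\{|\tau_z|\le h\}}|\psi|\,dx.$$
For each $x$, the functional $z\mapsto\tau_z(x)$ has norm $\sqrt p$. The slab $\{z\in\mathcal B:|\tau_z(x)|\le h\}$ therefore has volume $O(h)$, and so $\int_{\mathcal B}|R_h|\le Ch^2\|\psi\|_1$. By density, it suffices to prove the claim for smooth $\psi$.

For smooth $\psi$, the map $Y$ is smooth near every $z$ for which $\nabla\tau_z\neq0$ on $Z(\tau_z)$. Differentiating in local coordinates at the zero set gives its second derivative in a direction $\sigma\in\mathcal V$:
$$D^2Y(z)[\sigma,\sigma]=\int_{Z(\tau_z)}\frac{\psi\,\sigma^2}{|\nabla\tau_z|}\,d\mathcal H^{d-1}.\tag8$$
Since $\cos^2t_j+\sin^2t_j=1$, we get $\Delta_jY(z)=\Delta_1Y(z)$. By Lemma 2(a), $h^{-2}R_h\to0$ almost everywhere.

To pass to $L^1$ convergence, we bound $h^{-2}R_h$ in $L^2(\mathcal B)$. The two slabs belonging to $x$ and $x'$ intersect in volume at most $Ch^2/J(x-x')$, where $J^2$ is the Gram determinant
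$$J^2=p^2-\Big(\sum_i\cos t_i\Big)^2\ge p\sum_i\sin^2t_i\ge\sin^2t_1+\sin^2t_2.$$
As $k_1,k_2$ are independent, $(t_1,t_2)$ is uniformly distributed on a two-dimensional torus. So $1/J$ is integrable, and $\int_{\mathcal B}|R_h|^2\le Ch^4$. Uniform integrability proves the claim.

Testing $h^{-2}(M_j^h-M_1^h)\eta$ against smooth compactly supported functions now yields the ultrahyperbolic equations
$$\Delta_j\eta=\Delta_1\eta\quad\text{in distributions on }\mathbb C^p.$$
Ásgeirsson's theorem [15] states that if $G\in C^2(\mathbb R^2\times\mathbb R^2)$ satisfies $\Delta_uG=\Delta_vG$, then the mean of $G(u,v_0)$ over $|u-u_0|=A$ equals the mean of $G(u_0,v)$ over $|v-v_0|=A$. Apply it to mollifications of $\eta$, which converge locally uniformly. We obtain
$$\mathbb E\,\eta(z+Ae^{\mathrm i\phi}e_j)=\mathbb E\,\eta(z+Ae^{\mathrm i\phi}e_1)\qquad\text{for all }z\in\mathbb C^p,\ A\geq0.$$
Using this for $j=2,\dots,p$ turns the left side of (1) into $\mathbb E\,\eta(\zeta e_1)$, where $\zeta=\sum_jA_je^{\mathrm i\phi_j}$. The law of $\zeta$ is rotation-invariant and $\eta$ is 1-homogeneous. This proves (1) with $c=\mathbb E\,\eta(e^{\mathrm i\phi}e_1)>0$.

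Finally, change the amplitudes from $(1,0,\dots,0)$ to $(1,1,0,\dots,0)$. The right side of (1) is multiplied by $\mathbb E|1+e^{\mathrm i\phi}|=4/\pi$. For standard weight decay the left side is multiplied by $\sqrt2$. So its optimal triples cannot be dense. ∎

### B.3 Proof of Theorem 3

The operator $L=1+(2\pi)^{-2}\operatorname{div}(E\nabla)$ annihilates $\mathcal V$. For $\sigma\in\mathcal V$, put $\lambda_\sigma=L[\sigma]_+$. This distribution is supported on $Z(\sigma)$. With $\chi(v)=\frac12(v+\sqrt{v^2+\varepsilon^2})$, we have
$$L\chi(\sigma)=\chi(\sigma)-\sigma\chi'(\sigma)+(2\pi)^{-2}\chi''(\sigma)\,\nabla\sigma^\top E\nabla\sigma\ge0.$$
Letting $\varepsilon\to0$ shows that $\lambda_\sigma$ is a nonnegative measure, as in Kato's inequality.

Let $\sigma\ne0$, and let $\rho$ be a product of squares of some of the $\tau_i$, none proportional to $\sigma$. We claim that $\int\rho\,d\lambda_\sigma>0$. Take a ball in $\{\sigma>0\}$ whose boundary touches $Z(\sigma)$. Since $\operatorname{div}(E\nabla\sigma)<0$ in the ball, Hopf's lemma gives $\nabla\sigma\ne0$ at the touching point. Nearby, $Z(\sigma)$ is a smooth hypersurface on which $\lambda_\sigma$ has positive density. If the integral vanished, some factor $\tau_i$ would vanish on an open piece of this hypersurface. That piece would be relatively open in $Z(\tau_i)$, contradicting genericity.

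Let $g=\sum_nc_n[\sigma_n]_+$ be a feasible network with nonzero units. Since $0\in\Omega$, its cost is at least $\int g=\int f$, with equality exactly when all $c_n>0$. So $f$ is a minimizer, and every minimizing $g$ has positive outer weights.

For such a $g$, test $g-f$ against $L\prod_i\tau_i^2$, whose frequencies lie in $\Omega$. This gives $\sum_nc_n\int\prod_i\tau_i^2\,d\lambda_{\sigma_n}=0$. By the claim, each $\sigma_n$ is proportional to some $\tau_i$. Hence $g-f=\sum_ib_i[\tau_i]_++\sigma_0$ with $\sigma_0\in\mathcal V$. Testing against $L\prod_{i\ne n}\tau_i^2$ and using the claim gives $b_n=0$ for every $n$. Finally, $\Lambda\subset\Omega$ gives $\sigma_0=0$. ∎

### B.4 Proof of Proposition 1

(a) A network of zero cost realizes zero, so by sign symmetry we may take $f=[\tau]_+\ne0$. By the triangle inequality, every feasible network costs at least $\|y\|_2$, and $f$ attains this bound. Equality requires the data of each nonzero unit to be a positive multiple of $y$. The zero frequency then forces its outer weight to be positive. So the unit is a positive multiple of some $[\sigma]_+$ with $\mathcal F_\Omega[\sigma]_+=y$. Since $\sigma-\tau$ has frequencies in $\Omega$,
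$$0=\int([\sigma]_+-[\tau]_+)(\sigma-\tau)\,dx\ge\int([\sigma]_+-[\tau]_+)^2\,dx.$$
Thus every unit is a multiple of $f$, and the network realizes $f$.

If $m<|\Lambda|=\dim\mathcal V$, some nonzero $\sigma\in\mathcal V$ has zero data. For small $\varepsilon>0$, the functions $1$ and $1+\varepsilon\sigma$ are different width-one images with the same data.

(b) Let $\tau=\cos2\pi x_1+\frac12\cos2\pi x_2$, $v=(1,1)$, and
$$f(x)=\sum_{n=0}^{s-1}[\tau(x+nv/s)]_+.$$
The amplitudes of $\tau$ are nonzero and unequal, as [1, Theorem 2] requires. The $s$ translates of $\tau$ sum to zero, so $f=\frac12\sum_n|\tau(\cdot+nv/s)|$. This function is invariant under translation by $v/s$ and by $v/2$. Since $s$ is odd, it is invariant under translation by $v/(2s)$.

Hence $\hat f[k]=0$ unless $2s$ divides $k^\top v$. For $\|k\|_1<2s$ this forces $k^\top v=0$, so $f$ and $f(\cdot+v/(4s))$ have the same coefficients there. Their $2s$ units are pairwise non-proportional, and they are generic as in Section 4. The two images differ by Lemma 2(b). ∎
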